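# Hierarchical controllability of the multidimensional wave equation with disjoint boundary controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg boundary control of the wave equation in dimension $n\ge2$, in a fixed domain or in a domain $(1+kt)\Omega$ that dilates more slowly than the waves travel. The leader and the follower may act on disjoint sets, and the price $\sigma>0$ of the follower's control need not be large. If the boundary is analytic and the leader acts on an open set meeting each of its components, we prove approximate controllability after an explicit time. This time depends neither on $\sigma$ nor on the measurable set where the follower acts. We also treat smooth boundaries without tangencies of infinite order, when the follower's profile is continuous and stationary outside the leader's set. There the geometric control condition gives exact controllability for all $\sigma$ outside a discrete set, and for every $\sigma$ if each ray is deflected twice on the leader's set.

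## 1. Introduction

A system is often driven by several agents who do not share one goal. Game theory offers models for this situation, due to Pareto, Nash and von Stackelberg. In the last of them a *leader* announces a decision, and a *follower* replies in the way that is best for itself. The leader must therefore control the system together with the reaction that it provokes.

J.-L. Lions [19] brought this model to the wave equation. The controlled boundary is cut into two parts. The follower uses one of them to keep the state near a given function, paying a price $\sigma$ for its control. The leader uses the other to approach a target at time $T$.

Our starting point is the paper of Jesus [15] on a string of length $1+kt$. It formulates the problem for disjoint parts, but proves controllability when the two parts coincide. The same holds for its multidimensional version [16], and the controls also share their support in [22]. In that case the follower disappears from the uniqueness problem for the adjoint system, and Holmgren's theorem applies. Araruna, Fernández-Cara and da Silva [2, 3] obtain exact controllability for linear and semilinear waves, under geometric conditions and for large prices.

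For disjoint parts and arbitrary $\sigma$, the follower neither disappears nor is a small perturbation. The adjoint state solves $\Box^2\varphi=0$, and only three of its four Cauchy data vanish on the leader's set. We prove the following results in $(1+kt)\Omega\subset\mathbb R^n$, $n\ge2$. They include Lions' case $k=0$ and, to our knowledge, are new there too.

* **Approximate controllability (Theorem 5.1).** If the boundary is analytic, any open leader set meeting each boundary component suffices after an explicit time. The follower's set and price are arbitrary.
* **Exact controllability (Theorem 4.1).** Let the boundary be smooth with tangencies of finite order, and let the follower satisfy the continuity condition (H). For example, it may hold all the boundary that the leader does not. One deflection of each ray on the leader's set suffices outside a discrete set of prices. Two suffice for every price. A ray missing the closure of that set excludes every price.

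The first result rests on a uniqueness theorem for $\Box^2$ from three Cauchy data, in which the vanishing travels along the boundary. The second rests on a convexity property of the energy along rays, to which the follower contributes with a favourable sign.

Several ideas are borrowed. The geometric condition and the treatment of invisible solutions come from Bardos, Lebeau and Rauch [4]; see also [5]. Cascades of waves without our boundary coupling are studied in [1, 6, 7], and [7] analyses them along rays. We localize by means of Kasparov's lemma [11]. Our uniqueness theorem is related to the antilocality of $\sqrt{1-\Delta}$ and similar operators [18, 24], and its proof uses a factorization in the spirit of analytic microlocal analysis [23, 25]. Hedenmalm [10] studies biharmonic functions with three vanishing Cauchy data.

### 1.1. Organization of the paper

Section 2 states the problem. Section 3 describes the follower's reply and the adjoint system. Sections 4 and 5 treat exact and approximate controllability. Section 6 characterizes the optimal leader.

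## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected, with $C^\infty$ boundary $\Gamma$. Throughout, *no straight line has a contact of infinite order with $\Gamma$*. This is automatic if $\Gamma$ is analytic. Put $R=\max_{\overline\Omega}|y|$ and assume
$$k\ge0,\qquad c_0:=1-kR>0 .$$
Let $\alpha(t)=1+kt$ and $\Omega_t=\alpha(t)\Omega$. For an interval $I\subset\{\alpha>0\}$, let $Q_I=\{(x,t):t\in I,\ x\in\Omega_t\}$, with lateral boundary $\Sigma_I$. We write $\widehat Q,\widehat\Sigma$ when $I=(0,T)$, and $Q,\Sigma$ when $I=\{\alpha>0\}$. If $\nu=(\nu_t,\nu_x)$ is the outer unit normal to $\Sigma$, we set
$$\Box=\partial_t^2-\Delta,\qquad \partial_\nu=\nu_x\cdot\nabla-\nu_t\partial_t .$$

In the coordinates
$$y=x/\alpha(t),\qquad s=s(t)=\int_0^t\frac{d\tau}{\alpha(\tau)},$$
$Q$ becomes $\Omega\times\mathbb R$, and
$$dt^2-|dx|^2=\alpha^2\big(ds^2-|dy+ky\,ds|^2\big).\tag{2.1}$$
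The field $D=\partial_s=\alpha\partial_t+kx\cdot\nabla$ is timelike and tangent to $\Sigma$. Its flow $\Phi_a:s\mapsto s+a$ is a dilation of ratio $e^{ka}$, or a translation if $k=0$.

Let $\Gamma_1\subset\Gamma$ be open and nonempty, and put $\widehat\Sigma_1=\widehat\Sigma\cap\{y\in\Gamma_1\}$. Given a real function $b\in L^\infty(\widehat\Sigma)$, consider
$$\left|\begin{array}{l}\Box u=0\ \text{ in }\widehat Q,\\ u=1_{\widehat\Sigma_1}w_1+b\,w_2\ \text{ on }\widehat\Sigma,\\ (u(0),u'(0))=(u_0,u_1)\in L^2(\Omega)\times H^{-1}(\Omega).\end{array}\right.\tag{2.2}$$
The leader is $w_1\in L^2(\widehat\Sigma_1)$ and the follower is $w_2\in L^2(\widehat\Sigma)$. The disjoint splitting corresponds to $b=1_{\widehat\Sigma_2}$ with $\widehat\Sigma_2\cap\widehat\Sigma_1=\emptyset$. For $\sigma>0$ and $u_2\in L^2(\widehat Q)$, the costs are
$$J_2(w_1,w_2)=\frac12\iint_{\widehat Q}(u-u_2)^2+\frac\sigma2\int_{\widehat\Sigma}w_2^2,\qquad J(w_1)=\frac12\int_{\widehat\Sigma_1}w_1^2 .$$

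**Problem 1.** For each $w_1$, find the minimizer $w_2=\mathfrak F(w_1)$ of $J_2(w_1,\cdot)$, called the Nash equilibrium.

**Problem 2.** Let $\mathcal R$ be the set of states $(u(T),u'(T))$ produced by the controls $(w_1,\mathfrak F(w_1))$. Decide whether $\mathcal R$ is dense in $L^2(\Omega_T)\times H^{-1}(\Omega_T)$ (*approximate controllability*) or equal to this space (*exact controllability*).

We use two groups of classical facts.

**Remark 2.1 (Well-posedness; [17], [21], [13, §24.1]).** On compact time intervals, the Dirichlet problem is well posed in both directions of time, in two senses.

* Data in $H_0^1\times L^2$, a source in $L^1_tL^2_x$ and zero boundary values give a solution $\varphi$ that is continuous in the energy space, with $\partial_\nu\varphi\in L^2$. If the source is zero, we call it a *free wave*.
* Data in $L^2\times H^{-1}$ and boundary values in $L^2$ give a transposition solution of $\Box u=0$ that is continuous in $L^2\times H^{-1}$.

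The corresponding linear maps are bounded, and Green's formula holds on $I=[t_1,t_2]$:
$$\Big[(u,\varphi')-\langle u',\varphi\rangle\Big]_{t_1}^{t_2}=\iint_{Q_I}u\,\Box\varphi+\int_{\Sigma_I}u\,\partial_\nu\varphi .\tag{2.3}$$

**Remark 2.2 (Rays; [20], [13, §§18.3, 24.3 and Theorem 24.5.3]).** A covector of $\Sigma$ is *elliptic* if it is spacelike for the metric induced by (2.1). The projection $(x,t)\mapsto y$ maps null lines into lines, so null lines have contacts of finite order with $\Sigma$.

Consequently, each null covector over $Q\cup\Sigma$, and each non-elliptic covector of $\Sigma$, lies on a unique generalized bicharacteristic. Its projection $t\mapsto x(t)$ is a *ray*. Rays are Lipschitz, satisfy $|\dot x|=1$ a.e., and are straight in the interior. They depend continuously on the covector, and so form a compact set for locally uniform convergence.

The Melrose–Sjöstrand theorem concerns solutions of $\Box u=F$, $u|_\Sigma=w$. It states that $WF_b(u)\setminus(WF_b(F)\cup WF(w))$ is characteristic, and is invariant along generalized bicharacteristics as long as they avoid the removed set. Moreover $WF(\partial_\nu u)\subset WF_b(u)$. It applies when $F$ is a smooth multiple of a solution of the wave equation, which is the only case we need.

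## 3. Nash equilibrium

Let $\mathcal Sw$ be the solution of $\Box u=0$ with boundary value $w$ and zero initial data. By (2.3), $\mathcal S^*F=-\partial_\nu p$, where $\Box p=F$ and $p$ has zero boundary values and zero final data.

**Theorem 3.1.** *For every $\sigma>0$ and every $w_1$ there is a unique Nash equilibrium. It is a continuous affine function of $w_1$, characterized by $w_2=\sigma^{-1}b\,\partial_\nu p$, where*
$$\Box p=u-u_2\ \text{ in }\widehat Q,\qquad p=0\ \text{ on }\widehat\Sigma,\qquad p(T)=p'(T)=0 .$$

**Proof.** The cost is quadratic in $w_2$, with Hessian $\sigma+b\mathcal S^*\mathcal Sb\ge\sigma$. Its Euler equation is $\sigma w_2+b\mathcal S^*(u-u_2)=0$. ∎

We now describe the adjoint system. A *pair* is a solution, in the sense of Remark 2.1, of
$$\Box\varphi=\psi,\qquad\Box\psi=0,\qquad\varphi|_\Sigma=0 .$$
For a pair we always write
$$h=\partial_\nu\varphi,\qquad w=\psi|_\Sigma,\qquad X=(\varphi,\varphi',\psi,\psi')\in H_0^1\times L^2\times L^2\times H^{-1},$$
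and $W=(\psi,\varphi')-\langle\psi',\varphi\rangle$. By (2.3),
$$W(t_2)-W(t_1)=\iint_{Q_I}\psi^2+\int_{\Sigma_I}wh .\tag{3.1}$$
A *$\beta$-pair* is a pair with $w=\beta h$. If $\beta\ge0$, its function $W$ is nondecreasing. If $\beta=\beta(y)$, then
$$(\varphi,\psi)\mapsto(\varphi\circ\Phi_a,\ e^{2ka}\psi\circ\Phi_a)\quad\text{maps $\beta$-pairs to $e^{ka}\beta$-pairs.}\tag{3.2}$$

**Lemma 3.1.** *Let $I$ be compact, $t_0\in I$, $\beta\in L^\infty(\Sigma_I)$ and $g\in L^2(\Sigma_I)$. Each value of $X(t_0)$ determines a unique pair with $w=\beta h+g$, and*
$$\sup_I\|X(t)\|+\|h\|_{L^2(\Sigma_I)}\le C\big(\|X(t_0)\|+\|g\|_{L^2(\Sigma_I)}\big).$$
*The solution operator is an entire function of $\beta\in L^\infty$.*

**Proof.** Consider $t\ge t_0$; the other direction is the same. Write $h=h^0+Vw$, where $h^0$ corresponds to $w=0$. Remark 2.1 gives
$$\|Vw\|_{L^2(\Sigma_{(t_0,t)})}\le C\int_{t_0}^t\|w\|_{L^2(\Sigma_{(t_0,\tau)})}\,d\tau .$$
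Hence $\|(V\beta)^m\|\le(C|I|\,\|\beta\|_\infty)^m/m!$, and $h=\sum_m(V\beta)^m(h^0+Vg)$. ∎

Let $\mathcal O_\beta(\varphi_0,\varphi_1)=h|_{\widehat\Sigma_1}$, where $h$ belongs to the $\beta$-pair with $X(0)=(\varphi_0,\varphi_1,0,0)$.

**Lemma 3.2.** *Let $\beta=b^2/\sigma$. Approximate controllability holds if and only if $\mathcal O_\beta$ is injective, and exact controllability holds if and only if $\mathcal O_\beta$ is bounded below. If $\mathcal O_\beta$ has closed range and finite-dimensional kernel, then $\mathcal R$ is a closed affine subspace of finite codimension.*

**Proof.** Let $f=(f^0,f^1)\in H_0^1(\Omega_T)\times L^2(\Omega_T)$. There is exactly one $\beta$-pair with
$$(\varphi(T),\varphi'(T))=f,\qquad\psi(0)=\psi'(0)=0 .\tag{3.3}$$
Indeed, let $v$ be the free wave with final data $f$. With $z=bh/\sigma$, the problem amounts to $w=bz$ and $(\sigma+b\mathcal S^*\mathcal Sb)z=b\,\partial_\nu v$. Together with Lemma 3.1, this shows that $f\mapsto(\varphi(0),\varphi'(0))$ is an isomorphism.

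Let $(\bar u,\bar p)$ be the equilibrium states for $w_1=0$. Apply (2.3) to $\varphi$ and $u-\bar u$, then to $p-\bar p$ and $\psi$, and subtract. The result is
$$(u(T)-\bar u(T),f^1)-\langle u'(T)-\bar u'(T),f^0\rangle=\int_{\widehat\Sigma_1}w_1h .\tag{3.4}$$
So, up to isomorphisms, $\mathcal O_\beta$ is the adjoint of the linear part of $w_1\mapsto(u(T),u'(T))$. ∎

## 4. On the exact controllability

A ray is *deflected* at time $t_0$ if it is affine in no neighbourhood of $t_0$. This covers transversal reflection and gliding. For $m=1,2$ we introduce the condition

**(G$_m$)** Every ray is deflected at points of $\widehat\Sigma_1$ at $m$ or more distinct times.

Thus (G$_1$) is the geometric control condition of [4] for the leader alone. By dilation, (G$_1$) implies (G$_2$) once $s(T)$ is doubled. On the follower we assume, in Theorem 4.1 only,

**(H)** There is $b_0\in C(\Gamma)$ such that $b=b_0(y)$ on $\widehat\Sigma\setminus\widehat\Sigma_1$.

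Every continuous profile $b(y)$ satisfies (H). So does $b=1_{\Gamma_0\setminus\Gamma_1}(y)$ when $\Gamma_0$ is a union of components of $\Gamma$. The latter is the analogue of the splitting of one endpoint in [15].

**Theorem 4.1.** *Assume (H).*

1. *Under (G$_1$), $\mathcal R$ is closed and of finite codimension for every $\sigma>0$. Exact controllability holds outside a bounded set of prices that can accumulate only at $0$.*
2. *Under (G$_2$), exact controllability holds for every $\sigma>0$.*
3. *If some ray misses the closure of $\widehat\Sigma_1$, exact controllability fails for every $\sigma>0$.*

The property of not being affine on a given interval is stable under small uniform perturbations. By compactness, under (G$_m$) we can therefore fix $\delta>0$ such that every ray has the required deflections at times in $(\delta,T-\delta)$. We also fix a smooth nonincreasing function $\eta(t)$, equal to $1$ for $t\le\delta/3$ and to $0$ for $t\ge2\delta/3$. For a pair we put
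$$\overline W=-\int\eta'(t)W(t)\,dt .$$

### 4.1. Observation from the whole boundary

For a free wave $v$, let
$$E=\tfrac12\int_{\Omega_t}(v_t^2+|\nabla v|^2),\qquad Y=\int_{\Omega_t}v_t\big(x\cdot\nabla v+\tfrac{n-1}2v\big).$$
The usual multipliers give, with $\kappa_0=|\nu_x|^2-\nu_t^2>0$,
$$[E]_{t_1}^{t_2}=\int_{\Sigma_I}\frac{\nu_t}{2\kappa_0}|\partial_\nu v|^2,\qquad [Y]_{t_1}^{t_2}+\int_IE\,dt=\int_{\Sigma_I}\frac{x\cdot\nu_x}{2\kappa_0}|\partial_\nu v|^2 .\tag{4.1}$$
Since $D$ is tangent to $\Sigma$, the quantity $\mathcal E=\alpha E+kY$ is constant. An integration by parts gives
$$\|x\cdot\nabla v+av\|_{L^2}\le\|x\cdot\nabla v\|_{L^2}\qquad(v\in H_0^1,\ 0\le a\le n).\tag{4.2}$$
Hence $|Y|\le\alpha RE$ and $c_0\alpha E\le\mathcal E\le2\alpha E$.

The left side of the second identity in (4.1) is thus at least $\big(\frac12(s(t_2)-s(t_1))-2R/c_0\big)\mathcal E$. The maps $U_av=e^{k(n-1)a/2}v\circ\Phi_a$ preserve $\mathcal E$ and transport the density $\alpha|\partial_\nu v|^2d\Sigma$. With $s_1=8R/c_0$ we obtain, uniformly in $a$,
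$$\int_{\Sigma\cap\{a<s<a+s_1\}}\alpha|\partial_\nu v|^2\asymp\mathcal E(v).\tag{4.3}$$

Next we use a decomposition of Almansi type. Let $\Lambda=t+\frac k2(t^2-|x|^2)$. This function tends to $+\infty$ with $s$, uniformly in $y\in\overline\Omega$. For a free wave $\theta$,
$$\psi:=\Box(\Lambda\theta)=(2D+k(n+1))\theta$$
solves the wave equation with zero boundary values. This is clear for smooth $\theta$, and follows by density in general. With the skew-symmetric operator $G=x\cdot\nabla+\frac n2$, the data at $t=0$ are related by
$$\tfrac12\psi_0=\theta_1+k(G+\tfrac12)\theta_0,\qquad\tfrac12\psi_1=\Delta\theta_0+k(G+\tfrac32)\theta_1 .$$
Eliminating $\theta_1$ leads to $-\Delta+k^2(G+\frac32)(G+\frac12)$, which is coercive on $H_0^1$ by (4.2) and $kR<1$. So $\theta\mapsto\psi$ is an isomorphism from $H_0^1\times L^2$ onto $L^2\times H^{-1}$. It follows that every pair with $w=0$ has a unique representation
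$$\varphi=v+\Lambda\theta,\qquad v,\theta\text{ free waves},\qquad\|X(0)\|^2\asymp\mathcal E(v)+\mathcal E(\theta).\tag{4.4}$$

**Lemma 4.1.** *There is $s_0$ such that the following holds on every interval $I=[t_1,t_2]$ with $s(t_2)-s(t_1)\ge s_0$.*

*(a) Every pair satisfies $\|X(t_1)\|\le C(\|h\|_{L^2(\Sigma_I)}+\|w\|_{L^2(\Sigma_I)})$.*

*(b) Every value of $X(t_2)$ is attained by a pair with $X(t_1)=0$, whose boundary value $w$ depends linearly and continuously on $X(t_2)$.*

**Proof.** (a) By dilation and Lemma 3.1, we may assume $t_1=0$ and $w=0$. Apply (4.3) to (4.4) on $0<s<s_1$ and on $a<s<a+s_1$:
$$\mathcal E(v)^{1/2}\le C\|h\|+C\mathcal E(\theta)^{1/2},\qquad\big(\inf_{s>a}\Lambda\big)\,\mathcal E(\theta)^{1/2}\le C_a\|h\|+C\mathcal E(v)^{1/2}.$$
Here $C$ does not depend on $a$, and it suffices to take $a$ large.

(b) Let $X(t_1)=0$, and let $(\tilde\varphi,\tilde\psi)$ be a pair with $\tilde w=0$. Two applications of (2.3) give, at $t=t_2$,
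$$(\psi,\tilde\varphi')-\langle\psi',\tilde\varphi\rangle-(\tilde\psi,\varphi')+\langle\tilde\psi',\varphi\rangle=\int_{\Sigma_I}w\tilde h .$$
By (a), the adjoint of $w\mapsto X(t_2)$ is bounded below. So this map has a bounded right inverse. ∎

### 4.2. Solutions concentrated on one ray

**Lemma 4.2.** *Let $\beta\ge0$ be bounded, and let $(\varphi_j,\psi_j)$ be $\beta$-pairs with $X_j(T/2)\rightharpoonup0$ and $h_j\to0$ in $L^2_{\rm loc}(\widehat\Sigma_1)$. Suppose that $\varphi_j\to0$ in $H^1$ on every compact subset of $\widehat Q\cup\widehat\Sigma$ disjoint from a ray $x(\cdot)$. Assume one of the following:*

*(a) the ray is deflected twice on $\widehat\Sigma_1$;*

*(b) the ray is deflected on $\widehat\Sigma_1$ after time $\delta$, and $\liminf\overline W_j\ge0$.*

*Then $X_j(T/2)\to0$.*

**Proof.** It suffices to argue along a subsequence. By Rellich's theorem, $\varphi_j\to0$ in $L^2(\widehat Q)$. Let $M(t)$ and $\pi(t)$ be weak-star limits in $L^\infty(0,T)$ of
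$$\int_{\Omega_t}\nabla_{t,x}\varphi_j\otimes\nabla_{t,x}\varphi_j\,dx,\qquad\int_{\Omega_t}\psi_j\nabla_{t,x}\varphi_j\,dx ,$$
where the index $0$ refers to time. When these densities are integrated against a continuous function of $(x,t)$, that function is evaluated on the ray in the limit.

Multiplying $\Box\varphi_j=\psi_j$ by $\zeta(t)\varphi_j$ gives $M_{00}=\sum_{i\ge1}M_{ii}$. Also $\int\zeta W_j\,dt=\iint(2\zeta\varphi_j'+\zeta'\varphi_j)\psi_j$ for $\zeta\in C_c^\infty(0,T)$. Hence $W_j\rightharpoonup2\pi_0$, and by (3.1) *the function $\pi_0$ is nondecreasing*.

Let $Z$ be a smooth space-time vector field vanishing near $t=0$ and $t=T$. Multiplying the equation by $Z\varphi_j$ gives, with $j$ omitted,
$$-\int_{\widehat\Sigma}\frac{Z\cdot\nu}{2\kappa_0}h^2=\iint_{\widehat Q}\Big[\psi Z\varphi+\varphi_t(\partial_tZ)\varphi-\sum_i\partial_i\varphi\,(\partial_iZ)\varphi-\frac{\operatorname{div}Z}2(\varphi_t^2-|\nabla\varphi|^2)\Big].\tag{4.5}$$
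The last term tends to zero. Write $MD=(H,\mathbf H)\in\mathbb R\times\mathbb R^n$, with $D=(\alpha,kx(t))$. The choice $Z=\zeta(x,t)D$ yields
$$\int\big[\zeta\,D\cdot\pi+\zeta_tH-\nabla\zeta\cdot\mathbf H\big](x(t),t)\,dt=0 .$$
Taking $\zeta=\zeta(t)$, and then $\zeta=x_i\zeta(t)$, we find that $H$ is Lipschitz and
$$\dot H=D\cdot\pi,\qquad\mathbf H=-H\dot x .$$
Since $|\dot x|=1$, we have $H+\dot x\cdot\mathbf H=0$. With $\mathbf v=kx(t)/\alpha(t)$, it follows that the integral over $\widehat Q$ of
$$(\varphi_t+\dot x\cdot\nabla\varphi)(\varphi_t+\mathbf v\cdot\nabla\varphi)-\tfrac12(1-\mathbf v\cdot\dot x)(\varphi_t^2-|\nabla\varphi|^2)$$
tends to zero. In terms of $z=\nabla\varphi+\dot x\varphi_t$, this expression equals
$$\tfrac12|z|^2+\tfrac12\mathbf v\cdot\big(2(z\cdot\dot x)z-|z|^2\dot x\big)\ \ge\ \tfrac12c_0|z|^2,$$
because the vector in parentheses has length $|z|^2$. Therefore $z\to0$ in $L^2$. Setting $\mathbf l=(1,-\dot x)$ and $e=M_{00}\ge0$, we obtain
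$$M=e\,\mathbf l\otimes\mathbf l,\qquad\pi=\pi_0\mathbf l,\qquad H=(\mathbf l\cdot D)e,\qquad\dot H=(\mathbf l\cdot D)\pi_0,\qquad\mathbf l\cdot D\ge c_0 .\tag{4.6}$$

We claim that $H(t_0)=0$ if the ray is deflected on $\widehat\Sigma_1$ at time $t_0$. For $Z$ supported near that point, the left side of (4.5) tends to zero. Thus
$$\int\Big[\pi_0\,\mathbf l\cdot Z+e\,\mathbf l\cdot\frac d{dt}Z(x(t),t)\Big]dt=0 ,$$
that is, $\dot e=\pi_0$ and $\frac d{dt}(e\dot x)=\pi_0\dot x$ near $t_0$. If $H(t_0)>0$, then $e$ is bounded below near $t_0$. Hence $\dot x$ is Lipschitz there and $e\ddot x=0$, which contradicts the deflection.

By (4.6), $H\ge0$ and $\dot H$ has the sign of the nondecreasing function $\pi_0$. In case (a), $H$ therefore vanishes between the two deflections. In case (b), $\pi_0\ge0$ on $(\delta,T)$, so $H$ vanishes between $\delta$ and the deflection.

In both cases $e=\pi_0=0$ on an open interval. The monotone functions $W_j$ tend to zero pointwise on it. On a compact subinterval $[t',t'']$ we have $\varphi_j\to0$ in $H^1$, and (3.1) gives $\psi_j\to0$ and $w_j\to0$ in $L^2$. The energy estimate yields $(\varphi_j,\varphi_j')(t'')\to0$.

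Finally, apply (2.3) to $\psi_j$ and $\zeta(t)v$, where $v$ is any free wave of unit energy, $\zeta=0$ near $t'$ and $\zeta=1$ near $t''$. This gives $(\psi_j,\psi_j')(t'')\to0$ in $L^2\times H^{-1}$, and Lemma 3.1 finishes the proof. ∎

### 4.3. Reduction to one ray

**Proposition 4.1.** *Let $0\le\beta\in C(\Gamma)$. Let $(\varphi_j,\psi_j)$ be $\beta$-pairs with $X_j(0)\rightharpoonup0$ and $h_j\to0$ in $L^2(\widehat\Sigma_1)$. Assume either (G$_2$), or (G$_1$) together with $\psi_j(0)=\psi_j'(0)=0$. Then $X_j(0)\to0$.*

**Proof.** Suppose, on the contrary, that $\|X_j(0)\|=1$. Under the second assumption, $\overline W_j\ge0$ by (3.1).

*Step 1: passage to the boundary.* Choose $t_-<0$ and $t_+>T$ with $s(t_-)=-s_0$ and $s(t_+)>s_0$. Continue the pairs up to $t_+$ as $\beta$-pairs. By Lemma 4.1(b), extend them to $t<0$ as pairs vanishing before $t_-$. Put $w_j=0$ after $t_+$. Then $w_j\rightharpoonup0$.

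For compactly supported $w$, let $\mathcal Sw$ and $Vw$ be the functions $\psi$ and $h$ of the pair that vanishes in the past. Thus $h_j=Vw_j$. Take a smooth $\chi(t)$ equal to $1$ on $[t_-,t_+]$ and supported in the interior of a compact interval $I$. Regard $\Sigma_I$ as a subset of the closed manifold $\mathcal M=\Gamma\times(\text{a long circle})$. On $L^2(\mathcal M)$ define
$$B_1=\chi V\chi,\qquad B_2=\chi(\mathcal S^*\eta\mathcal S+\eta V)\chi .$$
By (3.1), $(B_2w,w)$ is the number $\overline W$ of the pair generated by $\chi w$.

Each solution involved in $B_1w$ and $B_2w$ vanishes in the past or in the future. By Remark 2.2, its wave front set is contained in the union of $WF(\chi w)$ and the bicharacteristics that meet $WF(\chi w)$. The same is then true of $WF(B_1w)$ and $WF(B_2w)$.

*Step 2: commutation.* Let $\mathfrak A$ be the norm closure of the classical pseudodifferential operators of order zero on $\mathcal M$. The principal symbol identifies $\mathfrak A$ modulo compact operators with $C(S^*\mathcal M)$; see [11]. In particular, elements of $\mathfrak A$ commute with multiplication by continuous functions modulo compact operators.

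Call a real even function $q\in C(S^*\mathcal M)$ *invariant* if, over $\Sigma_I$, it takes a single value on each generalized bicharacteristic. Let $P\in\mathfrak A$ be a real self-adjoint operator with symbol $q$. We claim that $[P,B]$ is compact for $B=B_1,B_2$.

Let $f,g\in C(\mathbb R)$ have disjoint supports. Modulo compact operators, $f(P)$ and $g(P)$ are norm limits of pseudodifferential operators $P'$ and $P''$ with microsupports in $\{f\circ q\ne0\}$ and $\{g\circ q\ne0\}$. By Step 1, $P'BP''$ maps $L^2$ into $C^\infty$, so it is compact by the closed graph theorem. Hence $f(P)Bg(P)$ is compact.

The claim now follows from Kasparov's argument. Represent the Calkin algebra faithfully on a Hilbert space. Let $E_m$ be the spectral projection of the image of $P$ for $[m\epsilon,(m+1)\epsilon)$. Then $E_mBE_{m'}=0$ for $|m-m'|\ge2$, so $\|[\sum_m m\epsilon E_m,B]\|\le2\epsilon\|B\|$. Letting $\epsilon\to0$ shows that $[P,B]$ vanishes in the Calkin algebra.

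*Step 3: a partition of unity.* Fix $\varepsilon>0$. The *tube* of a ray $x_0$ is the set $\{(x,t):t\in I,\ |x-x_0(t)|\le\varepsilon\}$. Each point of $S^*\mathcal M$ over $\Sigma_I$ has an invariant function $q\ge0$, positive at that point, with the following property: for $t\in I$, the set $\{q>0\}$ and all the bicharacteristics meeting it lie over one tube.

For an elliptic point, take a small even bump supported in the elliptic set. For a non-elliptic point with ray $x_0$, assign the value $(\varepsilon/2-\max_I|x-x_0|)_+$ to each non-elliptic point with ray $x$. Extend this function evenly by Tietze's theorem. Then multiply it by a cutoff supported in the tube and equal to $1$ on the tube of half the width.

By compactness and normalization we obtain finitely many such functions $q_i$ with $\sum q_i^2=1$ over $\Sigma_I$. Let $P_i$ be corresponding operators. Let $(\varphi_j^i,\psi_j^i)$ be the pair generated by $w_j^i=\chi P_iw_j$. Step 2 gives
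$$w_j^i=P_iw_j+o(1),\qquad\chi h_j^i=P_i\chi h_j+o(1)\qquad\text{in }L^2 .$$
Consequently
$$w_j^i-\beta h_j^i\to0\ \text{ in }L^2_{\rm loc}(\Sigma_{(0,t_+)}),\qquad h_j^i\to0\ \text{ in }L^2_{\rm loc}(\widehat\Sigma_1).\tag{4.7}$$
For $\zeta\in C_c^\infty(0,t_+)$, it also follows from Step 2 that
$$\sum_i\|\zeta h_j^i\|^2=\|\zeta h_j\|^2+o(1),\qquad\sum_i\overline W{}_j^{\,i}=\overline W_j+o(1).\tag{4.8}$$
Moreover, $\varphi_j^i\to0$ in $H^1$ on compact subsets of $\widehat Q\cup\widehat\Sigma$ outside the $i$-th tube. To see this, approximate $P_i$ as in Step 2. For the approximants, $\varphi$ is smooth up to the boundary outside the tube. So the map from $w_j$ to the restriction of $\varphi_j^i$ is compact into $H^1$.

*Step 4: selection.* Pass to a subsequence along which all $\|X_j^i(T/2)\|$ and $\overline W{}_j^{\,i}$ converge. Call $i$ *active* if the first limit is positive. By (4.7) and Lemma 3.1, inactive indices contribute $o(1)$ to (4.8).

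Lemma 4.1(a) bounds $\|\zeta h_j\|$ from below for a suitable $\zeta$, so some index is active. If $\overline W_j\ge0$, some active index satisfies $\lim\overline W{}_j^{\,i}\ge0$. Select such an index. Replace its pairs by the $\beta$-pairs with the same data at $T/2$, and normalize those data. By (4.7) and Lemma 3.1, this preserves the concentration in the tube, the convergence of $h_j^i$ on $\widehat\Sigma_1$ and the sign of $\lim\overline W{}_j^{\,i}$.

Now let $\varepsilon\to0$ along a sequence for which the central rays of the selected tubes converge. A diagonal choice gives a sequence with $\|X_j(T/2)\|=1$ that satisfies the hypotheses of Lemma 4.2. This is a contradiction. ∎

Let $\mathcal T_\beta$ be the map $X(0)\mapsto h|_{\widehat\Sigma_1}$ on all $\beta$-pairs. Proposition 4.1 says that $\mathcal T_\beta$ under (G$_2$), and $\mathcal O_\beta$ under (G$_1$), have closed range and finite-dimensional kernel. By (3.2), the proposition also applies on the time interval $(\delta,T-\delta)$.

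### 4.4. Invisible solutions

Here we allow complex solutions, defined for all $s\in\mathbb R$. Assume (G$_2$) and $0\le\beta\in C(\Gamma)$. Let $N_\beta$ be the space of $\beta$-pairs with $h=0$ on $\widehat\Sigma_1$. Let $N_\beta'$ be the larger space where this is required only for $\delta<t<T-\delta$. Both have finite dimension.

If $k=0$ or $\beta=0$, the maps (3.2) send $N_\beta$ into $N_\beta'$ for small $a$. Their difference quotients converge as distributions, hence in $N_\beta'$. The limit has $h=0$ on every compact subset of $\widehat\Sigma_1$. Thus
$$(\varphi,\psi)\mapsto(D\varphi,(D+2k)\psi)\quad\text{maps $N_\beta$ into itself if $k=0$ or $\beta=0$.}\tag{4.9}$$

We shall also use the following fact.

**(U)** A free wave $e^{zs}v_0(y)$ whose conormal derivative vanishes for $y\in\Gamma_1$ is zero.

Indeed, $v_0$ solves an equation with analytic coefficients and elliptic principal part $\sum(\delta_{il}-k^2y_iy_l)\partial_i\partial_l$. Its Cauchy data vanish on $\Gamma_1$, and $\Omega$ is connected.

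**Proposition 4.2.** *Under (G$_2$), a pair with $w=0$ on $\widehat\Sigma$ and $h=0$ on $\widehat\Sigma_1$ is zero. Under (G$_1$), $\mathcal O_0$ is injective.*

**Proof.** If $N_0\ne0$, the map (4.9) has an eigenvector
$$\varphi=e^{zs}\varphi_0(y),\qquad\psi=e^{(z-2k)s}\psi_0(y).$$
Then $h=0$ on $\Gamma_1$ for all $s$. Write $\varphi=v+\Lambda\theta$ as in (4.4). The map $\theta\mapsto\psi$ is injective and commutes with $\Phi_a$, so $\theta=e^{(z-2k)s}\theta_0(y)$.

Since $U_a$ preserves $\mathcal E$, the wave $U_a\theta$ is a unimodular multiple of $\theta$. So the integral of $\alpha|\partial_\nu\theta|^2$ over $\{y\in\Gamma_1,\ a<s<a+s_1\}$ does not depend on $a$. The corresponding integral for $v$ is bounded, by (4.3). But $\partial_\nu v=-\Lambda\partial_\nu\theta$ there, and $\Lambda\to\infty$. Hence $\partial_\nu\theta=0$ on $\Gamma_1$. By (U), first $\theta=0$ and then $\varphi=0$, a contradiction.

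Under (G$_1$), the argument for (4.9) shows that the free waves invisible on $\widehat\Sigma_1$ form a finite-dimensional space stable under $D$. By (U) it contains no eigenvector, so it is zero. ∎

**Proof of Theorem 4.1.** Put $\mu=1/\sigma$ and $\beta_\mu=\mu b_0^2$. This coefficient differs from $b^2/\sigma$ only on $\widehat\Sigma_1$. Treating the difference as the term $g$ of Lemma 3.1, in each direction, gives
$$\|\mathcal O_{b^2/\sigma}(\varphi_0,\varphi_1)\|\asymp\|\mathcal O_{\beta_\mu}(\varphi_0,\varphi_1)\| .$$
We may therefore apply the criteria of Lemma 3.2 to $\mathcal O_{\beta_\mu}$.

We use the analytic Fredholm theorem [9, Chapter XI]: a holomorphic family of Fredholm operators on a connected open set, invertible at one point, is invertible outside a set without accumulation points in that open set.

*Part 1.* The first assertion follows from Proposition 4.1. The family $(\mathcal O_{\beta_{\bar\mu}})^*\mathcal O_{\beta_\mu}$ is holomorphic in $\mu$. It is Fredholm for $\mu\ge0$, hence on a connected neighbourhood of $[0,\infty)$. It is invertible at $\mu=0$ by Proposition 4.2. So the exceptional values of $\mu$ are positive and have no finite accumulation point.

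*Part 2.* Only injectivity remains to be proved.

Let $k=0$. Consider the subspace of $N_{\beta_\mu}$ on which $\psi(0)=\psi'(0)=0$. By finite speed of propagation, such a $\psi$ vanishes near every point of $\Omega\times\{0\}$. So the subspace is stable under the map (4.9), which is now $\partial_t$. An eigenvector in it has $\psi=e^{zt}\psi(0)=0$, and then $\varphi=0$ by (U). Hence the subspace is zero.

Let $k>0$. Apply the argument of Part 1 to $\mathcal T_{\beta_\mu}$, with observation on $(\delta,T-\delta)$. It shows that $N'_{\beta_\mu}=0$ outside a discrete set of $\mu$. If $N_{\beta_\mu}\ne0$ for some $\mu>0$, then (3.2) gives $N'_{e^{ka}\beta_\mu}\ne0$ for all small $a$. This contradicts discreteness.

*Part 3.* By continuity of the rays, we may assume that the given ray starts at a point $x(0)\in\Omega$. For some $\delta'>0$, this ray and all nearby rays miss
$$K=\overline{\widehat\Sigma_1}\cup\Sigma_{[0,\delta']}.$$
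For $g\in H^1(\mathbb R^n)$, let $Lg$ be the Cauchy data at $t=0$ of $\zeta(x)e^{-it\sqrt{-\Delta}}Pg$. Here $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $x(0)$. The operator $P$ has order zero, is elliptic at $(x(0),\dot x(0))$ and has small conic support. Then $L$ is not compact, and the free wave with data $Lg$ is singular only on rays that miss $K$.

Let $\chi(t)$ be smooth, compactly supported in $t>0$, and equal to $1$ on $[\delta',T]$. Consider the $\chi\beta_\mu$-pair with data $(Lg,0,0)$. If $\beta_\mu$ is smooth, Remark 2.2 shows that each term of the series in Lemma 3.1 is smooth near $K$. So $g\mapsto h|_K$ is compact. By uniform approximation, this remains true for continuous $\beta_\mu$.

For $0\le t\le T$, the error $(1-\chi)\beta_\mu h$ is supported in $K$. Lemma 3.1 then shows that $\mathcal O_{\beta_\mu}L$ is compact. Hence $\mathcal O_{\beta_\mu}$ is not bounded below. ∎

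**Remark 4.1.** We do not know whether exceptional prices occur in Part 1. Condition (H) excludes a jump of $b$ away from the leader's set. The next section has neither restriction.

## 5. On the approximate controllability

Let $\operatorname{dist}_\Gamma$ be the geodesic distance in $\Gamma$, and put
$$d=\max_{y\in\Gamma}\operatorname{dist}_\Gamma(y,\Gamma_1).$$
This number is finite when $\Gamma_1$ meets every component of $\Gamma$. We assume
$$s(T)>\frac{2(d+\operatorname{diam}\Omega)}{1-kR}.\tag{5.1}$$
For $k=0$ this reads $T>2(d+\operatorname{diam}\Omega)$. For $k>0$ it reads
$$T>\frac1k\Big(e^{2k(d+\operatorname{diam}\Omega)/(1-kR)}-1\Big).$$
We do not claim that this time is optimal.

**Theorem 5.1.** *Let $\Gamma$ be real analytic, let the open set $\Gamma_1$ meet every component of $\Gamma$, and assume (5.1). Then approximate controllability holds for every $\sigma>0$ and every $b\in L^\infty(\widehat\Sigma)$. In particular, the follower may act on any measurable set $\widehat\Sigma_2$ disjoint from $\widehat\Sigma_1$.*

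The main step is the following local statement. It assumes no relation between $w$ and $h$.

**Theorem 5.2.** *Let $(\varphi,\psi)$ be a pair, and put $F=\operatorname{supp}h\cup\operatorname{supp}w$. Suppose that $\Sigma$ is analytic near a point $P_0$. Let $f$ be a smooth real function on $\Sigma$ such that $df(P_0)$ is elliptic and $f\le f(P_0)$ on $F$ near $P_0$. Then $P_0\notin F$.*

For a flat boundary $r=0$ the reason is simple. The function $\partial_r\varphi+\frac r2\psi$ solves the wave equation with Cauchy data $(\partial_r\varphi,-\psi/2)$, and Holmgren's theorem applies. For a curved boundary we replace this identity by a factorization with exponentially small error.

**Proof.** *Step 1: coordinates.* Choose analytic coordinates $\xi\in\mathbb R^n$ on $\Sigma$, centred at $P_0$, such that $d\xi_1$ is a unit spacelike covector at $P_0$ and, locally,
$$F\subset\{\xi_1\ge0\}.\tag{5.2}$$
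For this, take as $\xi_1$ a positive multiple of the linear part of $-f$, plus a large positive definite quadratic form.

Let $r\ge0$ be the Minkowski distance from $\Sigma$ along its Minkowski normals. Multiplying $\varphi$ and $\psi$ by a suitable positive analytic function, equal to $1$ at $r=0$, removes the first-order term in $\partial_r$. The equations become
$$\partial_r^2\psi=P\psi,\qquad\partial_r^2\varphi=P\varphi-\psi,\qquad P=\sum_{|\gamma|\le2}a_\gamma(r,\xi)\partial_\xi^\gamma .$$
The coefficients are analytic, and that of $\partial_{\xi_1}^2$ equals $-1$ at the origin.

Since $r=0$ is noncharacteristic, $\varphi$ and $\psi$ are locally smooth functions of $r\ge0$ with values in distributions in $\xi$ [12, §4.4]. At $r=0$ we have $\varphi=0$ and $\psi=w$, and $\tilde h:=\partial_r\varphi$ is a nonvanishing analytic multiple of $h$.

*Step 2: moments.* Let $\rho>0$ be small and $\lambda\ge1/\rho$. Constants in $O(\rho)$ are independent of $\rho$ and $\lambda$. A quantity is *negligible* if it is bounded by $Ce^{-c\lambda}$, where $C,c>0$ may depend on $\rho$ and on the pair, but not on $\lambda$, $r$ or the parameter $z$ below.

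Take $\chi\in C_c^\infty(\{|\xi|<\rho/2\})$ equal to $1$ for $|\xi|\le\rho/4$. For complex $z$ with $\frac12\le|z|\le2$ and a distribution $v$, define $\mathsf Mv\in\ell^\infty(\mathbb N^n)$ by
$$(\mathsf Mv)_\gamma=\big\langle v,\ (\xi/\rho)^\gamma\,e^{-\lambda(z\xi_1+|\xi|^2/2)}\chi\big\rangle .$$
If $z$ is imaginary and $v$ ranges over a bounded set of distributions, then for some $m$
$$|(\mathsf Mv)_\gamma|\le C(\lambda+|\gamma|)^m2^{-|\gamma|}.\tag{5.3}$$
Define operators on $\ell^\infty$ by
$$(\mathsf S_i\mathsf c)_\gamma=\mathsf c_{\gamma+e_i},\qquad(\mathsf T_i\mathsf c)_\gamma=\begin{cases}\dfrac{\gamma_i}{\lambda\rho}\,\mathsf c_{\gamma-e_i}&\text{if }1\le\gamma_i\le\lambda\rho^2,\\[4pt]0&\text{otherwise.}\end{cases}$$
They satisfy $\|\mathsf S_i\|\le1$ and $\|\mathsf T_i\|\le\rho$. Expanding an analytic coefficient in its power series gives $\mathsf M(av)=a(r,\rho\mathsf S)\mathsf Mv$. For imaginary $z$, integration by parts gives
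$$\lambda^{-1}\mathsf M\partial_iv=\mathsf D_i\mathsf Mv+\text{negligible},\qquad\mathsf D_i=z\delta_{1i}+\rho\mathsf S_i-\mathsf T_i .$$
Indeed, the terms with $\gamma_i>\lambda\rho^2$ that were omitted from $\mathsf T_i$ are negligible by (5.3). The term containing $\partial_i\chi$ carries the factor $e^{-\lambda\rho^2/32}$.

Put $\mathsf A=\sum\lambda^{|\gamma|-2}a_\gamma(r,\rho\mathsf S)\mathsf D^\gamma$, with a fixed order of the factors. Put also $\mathsf u(r)=\mathsf M\psi(r)$ and $\mathsf v(r)=\mathsf M\varphi(r)$. For imaginary $z$ and $0\le r\le\rho/2$, we have, up to negligible terms,
$$\mathsf u''=\lambda^2\mathsf A\mathsf u,\qquad\mathsf v''=\lambda^2\mathsf A\mathsf v-\mathsf u .\tag{5.4}$$
Primes now denote derivatives in $r$.

*Step 3: factorization.* Let $\mathfrak B$ be the Banach algebra of power series $\sum\mathsf K_mr^m$ with coefficients in $\mathcal L(\ell^\infty)$ and norm $\sum\|\mathsf K_m\|\rho^m$. Then $\mathsf A$ is a polynomial in $z$ with values in $\mathfrak B$. For all complex $|z|\le2$,
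$$\|\mathsf A+z^2\|_{\mathfrak B}\le C_0\rho ,$$
with $C_0$ independent of $\rho$ and $\lambda$.

Let $\mathsf d$ be the operator on $\mathfrak B$ that discards the powers $m>\lambda\rho^2$ and then applies $\lambda^{-1}\partial_r$. Its norm is at most $\rho$. If $\mathsf K$ is bounded in $\mathfrak B$, then $\lambda^{-1}\mathsf K'-\mathsf d\mathsf K$ is negligible for $0\le r\le\rho/2$.

Let $\kappa=\pm iz$, so that $\kappa^2=-z^2$ and $|2\kappa|\ge1$. For small $\rho$, the map
$$\mathsf E\mapsto(2\kappa)^{-1}\big(\mathsf A+z^2-\mathsf E^2+\mathsf d\mathsf E\big)$$
is a contraction of the ball of radius $2C_0\rho$ in $\mathfrak B$. Its fixed point gives a solution $\mathsf K=\kappa+\mathsf E$ of the first equation below. A Neumann series then solves the second:
$$\mathsf K^2-\mathsf d\mathsf K=\mathsf A,\qquad\mathsf K\mathsf L+\mathsf L\mathsf K-\mathsf d\mathsf L=1 .\tag{5.5}$$
The solutions satisfy
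$$\mathsf K_\pm=\pm iz+O(\rho),\qquad\mathsf L_\pm=\pm\frac1{2iz}+O(\rho).\tag{5.6}$$
They are continuous in $z$ on the closed annulus and holomorphic in its interior. We now fix $\rho$ so small that both errors in (5.6) have norm at most $1/4$.

*Step 4: two relations on the imaginary axis.* Fix a sign, and take $z$ such that $\kappa\in[\frac12,2]$. Set
$$\mathsf p=\mathsf u'+\lambda\mathsf K\mathsf u,\qquad\mathsf q=\mathsf v'+\lambda\mathsf K\mathsf v-\lambda^{-1}\mathsf L\mathsf u .$$
By (5.4) and (5.5), up to negligible terms,
$$\mathsf p'=\lambda\mathsf K\mathsf p,\qquad\mathsf q'=\lambda\mathsf K\mathsf q-\lambda^{-1}\mathsf L\mathsf p .$$
By (5.6), the propagator of $\lambda\mathsf K$ from $r_2$ down to $r_1<r_2$ has norm at most $e^{-\lambda(r_2-r_1)/4}$. By (5.3), $\mathsf p$ and $\mathsf q$ grow at most polynomially in $\lambda$.

Integrating down from $r=\rho/2$ shows that $\mathsf p$ is negligible on $[0,\rho/4]$. Integrating down from $\rho/4$ then shows that $\mathsf q(0)$ is negligible. Since $\mathsf v(0)=0$, the function
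$$\mathsf q_\pm(z):=\mathsf M\tilde h-\lambda^{-1}\mathsf L_\pm|_{r=0}\,\mathsf Mw$$
is negligible on the segment $z\in\mp i[\frac12,2]$.

*Step 5: continuation to real $z$.* Both $\mathsf q_+$ and $\mathsf q_-$ are holomorphic in the half annulus $\{\frac12<|z|<2,\ \operatorname{Re}z>0\}$ and continuous on its closure. By (5.2), and because $\tilde h,w\in L^2$, they are bounded there uniformly in $\lambda$.

Each of them is negligible on one straight side of the half annulus. The two-constants theorem, applied to each coordinate, shows that *both* are negligible at $z=1$. At that point $\|\mathsf L_+-\mathsf L_-+i\|\le\frac12$, so $\mathsf L_+-\mathsf L_-$ has an inverse of norm at most $2$. By subtraction, $\mathsf Mw$ is negligible at $z=1$, and hence so is $\mathsf M\tilde h$.

Put $\omega=\xi_1+|\xi|^2/2$, and let $g$ be $\chi w$ or $\chi\tilde h$. We have shown that, with one constant $c>0$ for all $\gamma$,
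$$\int\xi^\gamma g\,e^{-\lambda\omega}\,d\xi=O(e^{-c\lambda})\qquad(\lambda\to+\infty).$$
The left side is the Laplace transform of the image of the measure $\xi^\gamma g\,d\xi$ under $\omega$. After multiplication by $e^{c\lambda}$, it is an entire function of exponential type, bounded on the imaginary axis and on the positive real axis. By the Phragmén–Lindelöf theorem it is bounded in the right half plane. By the Paley–Wiener theorem, the image measure is supported in $[c,\infty)$.

Hence $\int_{\{\omega<c\}}\xi^\gamma g\,d\xi=0$ for all $\gamma$. By density of the polynomials, $g=0$ on $\{\omega<c\}$. Thus $w$ and $h$ vanish near $P_0$. ∎

**Proof of Theorem 5.1.** By Lemma 3.2, it suffices to show that a $(b^2/\sigma)$-pair with $h=0$ on $\widehat\Sigma_1$ is zero. Since $w=b^2h/\sigma$, the set $F$ does not meet $\widehat\Sigma_1$.

Put $S=s(T)$. For $y_1\in\Gamma_1$ and $\epsilon>0$, consider, on the component of $\widehat\Sigma$ corresponding to $y_1$, the function
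$$f(y,s)=c_0\Big(\frac S2-\sqrt{(s-S/2)^2+\epsilon^2}\Big)-\operatorname{dist}_\Gamma(y,y_1).$$
The set $\{f\ge0\}$ is compact in $\widehat\Sigma$. Suppose that it meets $F$. Then $f|_F$ attains its maximum at a point $P_0=(y_0,s_*)$, and $y_0\ne y_1$.

Choose $y'\ne y_0$ close to $y_0$ on a minimizing geodesic from $y_0$ to $y_1$. In the definition of $f$, replace the distance by $\operatorname{dist}_\Gamma(y,y')+\operatorname{dist}_\Gamma(y',y_1)$. The new function $\tilde f$ is smooth near $P_0$, and $\tilde f\le f$ with equality at $P_0$.

At $P_0$ we have $|\nabla_y\tilde f|=1$ and $|\partial_s\tilde f|<c_0$. So $d\tilde f$ annihilates a vector $\partial_s+\mathbf v$, with $\mathbf v$ tangent to $\Gamma$ and $|\mathbf v|<c_0$. This vector is timelike by (2.1). Hence $d\tilde f$ is elliptic, which contradicts Theorem 5.2.

Thus $F\cap\{f\ge0\}=\emptyset$. Letting $\epsilon\to0$ and varying $y_1$, we obtain
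$$w=h=0\qquad\text{for all }y\in\Gamma,\quad d/c_0<s<S-d/c_0 .\tag{5.7}$$

On an interval where a ray is affine, $dy/ds=\dot x-ky$ has constant direction and length at least $c_0$. Such an interval has $s$-length at most $\operatorname{diam}\Omega/c_0$. By (5.1), every ray is therefore deflected in each open half of the window in (5.7).

So (G$_2$) holds in that window for the whole boundary. Proposition 4.2, transported by (3.2), shows that the pair vanishes there. By the uniqueness in Lemma 3.1, it vanishes on $[0,T]$. ∎

## 6. Optimality system for the leader

Fix $(u^0,u^1)\in L^2(\Omega_T)\times H^{-1}(\Omega_T)$ and $\varepsilon_0,\varepsilon_1>0$. A leader control is *admissible* if, after the follower's reply,
$$\|u(T)-u^0\|_{L^2}\le\varepsilon_0,\qquad\|u'(T)-u^1\|_{H^{-1}}\le\varepsilon_1 .$$
We identify the cheapest admissible control by the duality method of [8, 14, 19]. For $f\in H_0^1(\Omega_T)\times L^2(\Omega_T)$, let $h_f$ be the conormal derivative of the $(b^2/\sigma)$-pair determined by (3.3). Put
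$$L_u(f)=(u(T)-u^0,f^1)-\langle u'(T)-u^1,f^0\rangle,\qquad|f|_*=\varepsilon_1\|f^0\|_{H_0^1}+\varepsilon_0\|f^1\|_{L^2}.$$
Admissibility means that $L_u\ge-|\cdot|_*$. Recall that $\bar u$ is the equilibrium state for $w_1=0$.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1 or of Theorem 4.1(2). Then*
$$\Theta(f)=\frac12\int_{\widehat\Sigma_1}h_f^2+L_{\bar u}(f)+|f|_*$$
*has a unique minimizer $f$. The unique admissible control minimizing $J$ is $w_1=h_f|_{\widehat\Sigma_1}$, and the follower is given by Theorem 3.1. If $u$ is the resulting state, $f$ is characterized by*
$$L_u(\hat f-f)+|\hat f|_*-|f|_*\ge0\qquad\text{for all }\hat f .\tag{6.1}$$

**Proof.** The map $f\mapsto h_f|_{\widehat\Sigma_1}$ is bounded and injective, so $\Theta$ is continuous and strictly convex.

Suppose that $\|f_j\|\to\infty$ while $\Theta(f_j)$ stays bounded above. Then the observation of $f_j/\|f_j\|$ tends to zero, so $f_j/\|f_j\|\rightharpoonup0$. This gives $\liminf\Theta(f_j)/\|f_j\|>0$, a contradiction. Hence $\Theta$ is coercive and has a unique minimizer. By (3.4), its optimality condition is (6.1).

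The triangle inequality and (6.1) give $L_u\ge-|\cdot|_*$, so $w_1$ is admissible. The choices $\hat f=0$ and $\hat f=2f$ give $L_u(f)=-|f|_*$. If $\hat w_1$ is admissible, with state $\hat u$, then (3.4) yields
$$\int_{\widehat\Sigma_1}(\hat w_1-w_1)w_1=L_{\hat u}(f)-L_u(f)\ge0 .$$
Therefore $J(\hat w_1)\ge J(w_1)+J(\hat w_1-w_1)$. ∎
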